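# On the Geometry of Color Limits: Approximate Fractional Isomorphisms and Covers of Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Color refinement fails to distinguish two graphs exactly when they are fractionally isomorphic, and exactly when they have a common finite cover. We study what remains of these equivalences under color convergence, for graphs of bounded degree with finitely many node features.

Fractional isomorphism in cut norm characterizes color convergence. Approximate common covers are guaranteed precisely at the limits we call *almost equitable*. These are also the limits at which every edit-Lipschitz color refinement invariant, of any depth, converges.

Random graphs can lie at the opposite extreme. Take a configuration model whose degrees are bounded and have at least two positive values, or more generally a generic finite refined configuration model. With high probability, every graph of the same order and degree bound that is close to the sample in Tinhofer's linear program is close to it in edit distance. This gives a polynomial-time approximate isomorphism algorithm that tolerates a small constant fraction of adversarial edits.

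Finally, already for maximum degree 6 and 32 features, the approximate versions of the classical equivalences are pairwise different.

## 1 Introduction

Pluska and Malhotra [1] introduced *color convergence*, the convergence of the distribution of refinement colors at each fixed depth. They showed that it governs the limit behavior of message passing graph neural networks (MPNNs) of fixed depth, and proposed the *refined configuration model* (RCM) as a universal model for such limits.

A limit theory also needs a structural side: if two large graphs have nearly the same statistics, in what sense are they alike? For exact equality the answer is classical. The graphs have a common equitable quotient, they are fractionally isomorphic [2, 3], and they have a common finite cover [4]. We show that these descriptions separate in the limit. We characterize the limits at which Leighton's theorem holds approximately. We also show that on generic random graphs, approximate fractional isomorphism recovers the graph itself.

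### Related Work

**Fractional isomorphism and graph limits.** Grebík and Rocha [5] extended fractional isomorphism to graphons. The closest work to ours is that of Böker [6]. He proved that tree densities induce the same topology on dense graphs as a fractional cut distance, and that a distance between color refinement quotients is stronger. In the dense normalization, all bounded-degree graphs converge to zero. Amran, Gilat and Levie [7] study MPNNs on sparse graphs through graphops.

**Local statistics and global structure.** Newman and Sohler [8] proved that local statistics determine a hyperfinite graph up to few edits. Theorem 3.5 is a counterpart for color refinement and covers. Its condition is necessary and sufficient, and it includes limits that are not hyperfinite.

**Robust isomorphism and graph alignment.** Color refinement identifies almost all dense graphs [9]. The robust isomorphism problem asks for an almost-isomorphism between graphs that are almost isomorphic. It is hard in the worst case under Feige's random 3XOR hypothesis [10]; see [11] for additive error $\varepsilon n^2$. Random graphs can be aligned under *random* noise by matching or counting trees [12, 13], and at growing degrees by a convex relaxation [14]. We treat constant degrees and adversarial noise. The idea of bounding common subtrees of independent branching processes comes from Ganassali and Massoulié [12].

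### Contributions

All results assume a fixed degree bound and a finite feature set.

- We prove an explicit inverse counting lemma for color convergence (Theorem 3.1).
- We characterize the color limits at which approximating graphs have almost identical finite covers. The same condition characterizes the convergence of all robust invariants of unbounded depth (Theorem 3.5).
- We decide this condition for every finite RCM (Theorem 4.3). For generic finite RCMs, we show that Tinhofer's linear program identifies the sample up to few edits (Theorem 4.4).
- We show that, with enough features and degree at least 6, no two of the resulting distances are equivalent (Theorem 3.6).

## 2 Background

Graphs are finite and simple, have degrees at most a fixed $\Delta$, and carry node features $x_v$ from a fixed finite set. Trees may be infinite. We write $|G|$, $d_G$ and $A_G$ for the order, mean degree and adjacency matrix of $G$.

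### 2.1 Color Limits

The color $\mathsf{cr}_0(v)$ is $x_v$. The color $\mathsf{cr}_{k+1}(v)$ consists of $x_v$ and the multiset of the colors $\mathsf{cr}_k$ of the neighbors of $v$. Let $c_k(G)$ be the law of $\mathsf{cr}_k$ at a uniform node. We write $G\equiv H$ if $c_k(G)=c_k(H)$ for all $k$.

The color $\mathsf{cr}_k(v)$ carries the same information as the radius-$k$ ball at $v$ in the universal cover. So if every $c_k(G_n)$ converges, the limits describe the law $\mu$ of a random rooted tree $(T,o)$. We call $\mu$ a *color limit* and write $G_n\to\mu$.

Color limits are *unimodular*: they satisfy the mass transport principle. We use the following standard facts from [15].

- The universal cover of a finite marked graph with a uniform root is unimodular, and so are weak limits of unimodular laws.
- In a unimodular tree, a property that holds almost surely at the root holds almost surely at every node.
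- An infinite unimodular tree of mean degree 2 has at most two ends.

### 2.2 Refined Configuration Models

A *finite RCM* [1] is given by finitely many types $s$, each with a feature, and a law on pairs $(s,A)$. Here $A$ is a multiset of at most $\Delta$ types. Each of $t$ nodes independently draws a pair $(s,A)$ and receives a stub of kind $(s,s')$ for each occurrence of $s'$ in $A$. We assume involution invariance: kinds $(s,s')$ and $(s',s)$ have equal expected counts. Stubs of opposite kinds are matched uniformly at random, as far as possible. We erase loops and repeated edges to obtain $G_t$.

The graphs $G_t$ converge locally in probability to a multi-type Galton–Watson tree. Its root draws $(s,A)$. A node of type $s'$ with a parent of type $s$ draws its multiset biased by the multiplicity of $s$, and uses one copy of $s$ for its parent. We write $\nu_{ss'}$ for the law of the subtree at such a node, with types replaced by features.

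### 2.3 Five Distances

For graphs on the same node set $V$, let $\mathrm{ed}(G,H)$ be the number of differing edges and features, divided by $|V|$.

A *cover* of $G$ is a graph with a feature-preserving homomorphism onto $G$ that is bijective on neighborhoods and has fibers of equal size. Leighton's theorem [4], applied to components, says that $G\equiv H$ if and only if $G$ and $H$ have a common cover.

A *coupling* of $G$ and $H$ is a probability measure $X$ on $V(G)\times V(H)$ with uniform marginals, viewed as a matrix. Let $\mathrm{mis}(X)$ be the mass of the pairs with different features. Put
$$\|M\|_1=\sum_{u,v}|M(u,v)|,\qquad \|M\|_\square=\max_{\|f\|_\infty,\|g\|_\infty\le1}|f^\top Mg|,$$
and let $\mathrm{cost}_*(X)=\mathrm{mis}(X)+\|A_GX-XA_H\|_*$ for $*\in\{\square,1\}$.

**Definition 2.1.** We define the following distances. The last two require $|G|=|H|$.

- $\delta_\square(G,H)=\min_X\mathrm{cost}_\square(X)$.
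- $\delta_1(G,H)=\min_X\mathrm{cost}_1(X)$. We call this minimization *Tinhofer's linear program*.
- $\delta_{\rm cov}(G,H)=\inf\mathrm{ed}(\tilde G,\tilde H)$, over covers of $G$ and $H$ on a common node set.
- $\delta_{\rm quo}(G,H)=\min\{\mathrm{ed}(G,G')+\mathrm{ed}(H,H'):G'\equiv H'\}$.
- $\delta_{\rm ed}(G,H)=\min\{\mathrm{ed}(G,H'):H'\simeq H\}$.

**Proposition 2.2.** *The distance $\delta_{\rm cov}$ is a pseudometric, and*
$$\delta_\square\le\delta_1\le2\delta_{\rm cov}\le2\delta_{\rm quo}\le2\delta_{\rm ed}.$$

## 3 Color Convergence and Approximate Equivalence

### 3.1 An Inverse Counting Lemma

The weakest of the five distances captures color convergence exactly.

**Theorem 3.1.** *For every $k\ge1$ there is a constant $C_k$, depending also on $\Delta$ and the feature set, such that*
$$C_k^{-1}\|c_k(G)-c_k(H)\|_1\le\delta_\square(G,H)\le\frac{2\Delta}{k}+6\Delta\|c_k(G)-c_k(H)\|_1 .$$

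The proof couples nodes of equal color at a *random* depth below $k$. The errors made at different depths are orthogonal. This is the idea behind quasicentral approximate units [16].

### 3.2 Approximate Covers and Unbounded Depth

**Definition 3.2.** A color limit $\mu$ is *almost equitable* if for every $\varepsilon>0$ there are

- a finite set $S$, features $x_s$ and integers $a_{ss'}\ge0$ for $s,s'\in S$, and
- a unimodular marked tree $(T,o,\varphi)$ with $(T,o)\sim\mu$ and $\varphi:V(T)\to S$,

such that the root is *regular* with probability at least $1-\varepsilon$. A node marked $s$ is regular if it has feature $x_s$ and exactly $a_{ss'}$ neighbors marked $s'$, for every $s'$.

The marks may use additional randomness. They need not be functions of the tree.

**Example 3.3.** Suppose that almost surely $T$ has at most two ends or belongs to a fixed countable set of trees. Then $\mu$ is almost equitable.

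To see this, leave the trees in the countable set intact. In the other trees, delete each edge independently with probability $\varepsilon$. At most two rays start at each node, so the resulting components are finite. Mark each node by the isomorphism type of its component, rooted at that node. Only countably many marks occur, and every node that lost no edge is regular. Merging all but a large finite set of marks into one spoils an arbitrarily small further fraction of nodes.

We next consider graph-level outputs of message passing with no bound on the depth.

**Definition 3.4.** A *robust invariant* is a real function $f$ on graphs such that $f(G)=f(H)$ whenever $G\equiv H$, and $|f(G)-f(H)|\le L\cdot\mathrm{ed}(G,H)$ for some constant $L$.

**Theorem 3.5.** *For a color limit $\mu$, the following are equivalent:*

1. *$\mu$ is almost equitable.*
2. *$\delta_{\rm cov}(G_n,H_n)\to0$ whenever $G_n\to\mu$ and $H_n\to\mu$.*
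3. *Every robust invariant converges along every sequence $G_n\to\mu$.*

The main difficulty is that the marks are given on the limit tree and not on the finite graphs. Their conditional *distributions* can, however, be read from colors. This is enough to construct covers.

### 3.3 The Hierarchy Is Strict

By Leighton's theorem, Proposition 2.2 and Theorem 3.1, the first four distances all vanish exactly when $G\equiv H$. No two of them are equivalent in the limit.

**Theorem 3.6.** *Suppose $\Delta\ge6$ and there are at least $32$ features. For any two consecutive distances in the list*
$$\delta_\square,\quad\delta_1,\quad\delta_{\rm cov},\quad\delta_{\rm quo},\quad\delta_{\rm ed},$$
*there are graphs with $|G_n|=|H_n|$ on which the first tends to $0$ and the second stays bounded away from $0$.*

## 4 Refined Configuration Model

**Definition 4.1.** Let $\mu$ be the limit of a finite RCM. A rooted tree is *rich* if it has more than two ends and is not an atom of $\mu$. The model is *generic* if its limit tree is almost surely finite or rich.

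**Example 4.2.** A configuration model whose degree $D$ is bounded and takes at least two positive values is generic.

Indeed, its offspring law is not deterministic. So each generation size, given a nonempty previous generation, takes any prescribed value with probability bounded away from 1. Hence no infinite tree is an atom. Infinite trees occur exactly when $\mathbb E[D(D-2)]>0$, and they then almost surely have infinitely many ends.

**Theorem 4.3.** *Let $G_t$ and $G'_t$ be independent samples of a finite RCM with limit $\mu$.*

- *If rich trees have probability zero, then $\mu$ is almost equitable and $\delta_{\rm cov}(G_t,G'_t)\to0$ in probability.*
- *Otherwise $\mu$ is not almost equitable, and there is $c>0$ such that $\delta_1(G_t,G_t')\ge c$ with high probability.*

In the second case, the two samples have asymptotically equal colors at every fixed depth, yet a linear program separates them. For generic models it determines almost the entire graph.

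**Theorem 4.4.** *Let $G_t$ be a generic finite RCM. For every $\varepsilon>0$ there is $\delta>0$ such that, with high probability, every graph $H$ with $t$ nodes and degrees at most $\Delta$ satisfies*
$$\delta_1(G_t,H)\le\delta\quad\Longrightarrow\quad\delta_{\rm ed}(G_t,H)\le\varepsilon .$$
*A bijection with at most $\varepsilon t$ errors can be computed in polynomial time from any coupling with $\mathrm{cost}_1\le\delta$.*

The graph $H$ may depend arbitrarily on $G_t$. The proof composes a coupling with its transpose, which gives an approximate fractional automorphism of $G_t$. Substantial off-diagonal mass on the core of the graph would produce two disjoint branching subtrees that agree in many unlikely ways.

**Corollary 4.5.** *Let $G_t$ be a generic finite RCM. For every $\varepsilon>0$ there are $\delta>0$ and a polynomial-time algorithm with the following property. With high probability, given $G_t$ and any $H$ with degrees at most $\Delta$ and $\delta_{\rm ed}(G_t,H)\le\delta$, the algorithm finds a bijection with at most $\varepsilon t$ errors.*

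This follows from Theorem 4.4 by solving the linear program, since $\delta_1\le2\delta_{\rm ed}$.

## 5 Discussion, Limitations and Broader Impact

At an almost equitable limit, colors of bounded depth control every robust invariant. On a generic RCM, a robust form of color refinement determines the graph up to few edits.

**Limitations and Future Work.** We assume bounded degrees, so Erdős–Rényi graphs are not covered. We give no explicit dependence of $\delta$ on $\varepsilon$ in Theorem 4.4. We also do not know whether replacing $\delta_{\rm cov}$ by $\delta_1$ in Theorem 3.5 admits further limits. By Theorem 4.3, it admits no further limits of finite RCMs.

**Broader Impact.** The results are theoretical. They show that robustness to edits alone does not make predictions of unbounded depth transfer between graphs with the same color limit.

## A Color Convergence Proofs

**Proof of Proposition 2.2.** Edits lift to covers at the same normalized cost. We delete all edges above a deleted edge, insert a perfect matching above an inserted edge, and change features on whole fibers. Moreover, two covers of one graph have a common cover, namely their fiber product. Together these facts give the triangle inequality for $\delta_{\rm cov}$. Leighton's theorem then gives $\delta_{\rm cov}\le\delta_{\rm quo}$.

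Let $\tilde G,\tilde H$ be covers on a common set $V$, with fiber incidence matrices $\Pi,\Pi'$. Then $X=\Pi^\top\Pi'/|V|$ is a coupling, and
$$A_GX-XA_H=\Pi^\top(A_{\tilde G}-A_{\tilde H})\Pi'/|V|.$$
Hence $\delta_1\le2\delta_{\rm cov}$. The remaining inequalities are immediate. ∎

### A.1 An Inverse Counting Lemma

**Lemma A.1.** *For every coupling $X$, the mass $\alpha_k$ of the pairs with different colors $\mathsf{cr}_k$ is $O_k(\mathrm{cost}_\square(X))$.*

*Proof.* Put $\delta=\mathrm{cost}_\square(X)$, so that $\alpha_0\le\delta$. Fix a color $c$ of depth $k$. Let $f_G=A_G\mathbf 1_c$ and $f_H=A_H\mathbf 1_c$ count the neighbors of color $c$.

Let $(u,v)\sim X$, and let $g$ be a function on $V(G)$ with $|g|\le1$. Then $\mathbb E[g(u)f_H(v)]=g^\top XA_H\mathbf 1_c$ is within $\delta$ of $\mathbb E[(A_Gg)(u)\mathbf 1_c(v)]$. The latter is within $\Delta\alpha_k$ of $\mathbb E[(A_Gg)(u)\mathbf 1_c(u)]=\mathbb E[g(u)f_G(u)]$. The symmetric statement holds for functions on $V(H)$.

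Taking $g=f_G/\Delta$ and $g=f_H/\Delta$ gives
$$\mathbb E\,(f_G(u)-f_H(v))^2\le2\Delta(\delta+\Delta\alpha_k).$$
The counts are integers and there are finitely many colors $c$. Hence $\alpha_{k+1}=O_k(\delta+\alpha_k)$. ∎

**Proof of Theorem 3.1.** Put $\theta=\|c_k(G)-c_k(H)\|_1$. Since $\theta\le2\alpha_k$, the lower bound follows from Lemma A.1.

For $i<k$, let $m_i$ be the pointwise maximum of $c_i(G)$ and $c_i(H)$. Define
$$X_i(u,v)=\frac{\mathbf 1\{\mathsf{cr}_i(u)=\mathsf{cr}_i(v)\}}{|G|\,|H|\,m_i(\mathsf{cr}_i(u))}.$$
Its marginals are at most uniform and its mass is at least $1-\theta/2$. So $\frac1k\sum_{i<k}X_i$ can be completed to a coupling, at an additional cost of at most $2\Delta\theta$.

Fix $f$ on $V(G)$ and $g$ on $V(H)$, both bounded by 1. Inner products are taken with respect to the uniform probability measures. Let $\hat g(c)$ be the average of $g$ over the nodes of $H$ with depth-$k$ color $c$, or 0 if there are none. Every function $\psi$ of $\mathsf{cr}_k$ satisfies
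$$|\langle\psi,g\rangle_H-\langle\psi,\hat g\rangle_G|\le\theta\|\psi\|_\infty. \tag{1}$$

Let $E_i$ be conditional expectation on $G$ given $\mathsf{cr}_i$, and let $w_i=c_i(G)/m_i$. Then $\|1-w_i\|_{L^1(G)}\le\theta$. Regarding functions of colors as functions on both graphs, we have
$$f^\top A_GX_ig=\langle w_iE_iA_Gf,g\rangle_H,\qquad f^\top X_iA_Hg=\langle A_H(w_iE_if),g\rangle_H .$$
The adjacency operator sends a function of $\mathsf{cr}_i$ to a function of $\mathsf{cr}_{i+1}$, by a rule that does not depend on the graph. So by (1), the difference of these two quantities is within $4\Delta\theta$ of $\langle(E_iA_G-A_GE_i)f,\hat g\rangle_G$.

Put $P_0=E_0$ and $P_i=E_i-E_{i-1}$. Since $A_G$ maps the range of each $E_i$ into that of $E_{i+1}$,
$$E_iA_G-A_GE_i=P_iA_GP_{i+1}-P_{i+1}A_GP_i .$$
The projections $P_i$ are mutually orthogonal, so the sum of these operators over $i<k$ has norm at most $2\Delta$. Averaging over $i$ gives the upper bound. ∎

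### A.2 Approximate Covers and Unbounded Depth

We build covers by pairing stubs, as in the RCM.

**Lemma A.2.** *Let $X\ge0$ be a matrix on $V(G)\times V(H)$, supported on pairs with equal features, with marginals at most uniform. Let $Y(uv,u'v')\ge0$ be indexed by a directed edge of $G$ and one of $H$, with $Y(uv,u'v')=Y(vu,v'u')$. Suppose that for each $(u,u')$, the matrix $(Y(uv,u'v'))_{v,v'}$ has row and column sums at most $X(u,u')$. Then*
$$\delta_{\rm cov}(G,H)\le\Big(1-\sum X\Big)+\Big(\frac{d_G+d_H}2-\sum Y\Big).$$

*Proof.* The constraints define a rational polytope, so we may assume that $X$ and $Y$ are rational. Let $N$ be a common denominator divisible by $|G|$ and $|H|$.

Create $NX(u,u')$ nodes above each pair $(u,u')$. By Kőnig's edge coloring theorem, the matrix $(NY(uv,u'v'))_{v,v'}$ is a sum of $NX(u,u')$ partial permutation matrices. Assign one to each node. Give that node a stub of kind $(uv,u'v')$ for each nonzero entry $(v,v')$. Pair the stubs of kind $(uv,u'v')$ with those of kind $(vu,v'u')$.

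The resulting graph has $\frac N2\sum Y$ edges and locally injective homomorphisms to $G$ and $H$. Add isolated nodes to reach order $N$, and extend both maps so that each has fibers of equal size. Above each edge of $G$ lies a partial matching. Completing these to perfect matchings gives a cover of $G$ with $Nd_G/2$ edges. Do the same for $H$. The two covers differ only in the added edges and in the features of the added nodes. ∎

**Proof of Theorem 3.5.**

*(1) implies (2).* Fix $\varepsilon$ and a marked tree as in Definition 3.2. Let $m_s$ be the probability that $o$ is regular and marked $s$. Say that a directed edge has *kind* $ss'$ if its endpoints are regular and marked $s,s'$. Let $m_{ss'}$ be the expected number of edges of kind $ss'$ leaving $o$. Writing $d$ for the mean degree of $\mu$, unimodularity gives
$$m_{ss'}=m_{s's}\le m_sa_{ss'},\qquad\sum m_sa_{ss'}\le d,\qquad\sum m_{ss'}\ge d-2\Delta\varepsilon. \tag{2}$$

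Fix $k\ge1$. For a node $u$ and a directed edge $uv$ of any graph, condition the marked tree on $\mathsf{cr}_k(o)=\mathsf{cr}_k(u)$ and define:

- $p_u(s)$, the probability that $o$ is regular and marked $s$;
- $r_{uv}(s,s')$, the expected fraction of edges of kind $ss'$ among the edges $ow$ with $\mathsf{cr}_{k-1}(w)=\mathsf{cr}_{k-1}(v)$.

Both are 0 if the condition has probability zero. Put $q_{uv}(s,s')=\min\{r_{uv}(s,s'),r_{vu}(s',s)\}$. Then
$$\sum_{s'}q_{uv}(s,s')\le p_u(s),\qquad\sum_{v\sim u}q_{uv}(s,s')\le a_{ss'}p_u(s). \tag{3}$$

Consider the measure on directed edges $ov$ induced by the marked tree. It is invariant under reversal. Under it, $r_{ov}(s,s')$ and $r_{vo}(s',s)$ are conditional probabilities of the same event. They are taken given $(\mathsf{cr}_k(o),\mathsf{cr}_{k-1}(v))$ and $(\mathsf{cr}_{k-1}(o),\mathsf{cr}_k(v))$, respectively. The two filtrations have the same limit. Martingale convergence therefore gives
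$$\mathbb E\sum_{v\sim o}q_{ov}(s,s')\to m_{ss'}\qquad(k\to\infty).$$

Let $M_{ss'}=\max\{m_sa_{ss'},m_{s'}a_{s's}\}$. Omitting terms with zero denominator, define
$$X(u,u')=\frac{1-\varepsilon}{|G_n||H_n|}\sum_s\frac{p_u(s)p_{u'}(s)}{m_s},$$
$$Y(uv,u'v')=\frac{1-\varepsilon}{|G_n||H_n|}\sum_{s,s'}\frac{q_{uv}(s,s')q_{u'v'}(s,s')}{M_{ss'}}.$$
By (3), the row and column conditions of Lemma A.2 hold. The average of $p_u(s)$ over either graph tends to $m_s$, so the marginals of $X$ are at most uniform for large $n$.

Let $n\to\infty$ and then $k\to\infty$. The sum $\sum X$ tends to $(1-\varepsilon)\sum m_s\ge(1-\varepsilon)^2$. The sum $\sum Y$ tends to $(1-\varepsilon)\sum m_{ss'}^2/M_{ss'}$. By (2),
$$\sum\frac{m_{ss'}^2}{M_{ss'}}\ge\sum(2m_{ss'}-M_{ss'})\ge\sum(3m_{ss'}-m_sa_{ss'}-m_{s'}a_{s's})\ge d-6\Delta\varepsilon .$$
Lemma A.2 gives $\limsup_n\delta_{\rm cov}(G_n,H_n)\le(2+7\Delta)\varepsilon$.

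*(2) implies (3).* By (2), every sequence converging to $\mu$ is Cauchy for $\delta_{\rm cov}$. A robust invariant is unchanged under covers, so it is Lipschitz for $\delta_{\rm cov}$.

*(3) implies (1).* Fix $G_n\to\mu$ and $\varepsilon>0$. We claim that some graph $H$ satisfies $\delta_{\rm cov}(G_n,H)<\varepsilon$ for infinitely many $n$. Otherwise there is a subsequence with pairwise distances at least $\varepsilon$. The distance to the set of its even-indexed terms is then a robust invariant that does not converge.

For these $n$, take covers with $\mathrm{ed}(\tilde G_n,\tilde H_n)<\varepsilon$. Mark each node by its image in $S=V(H)$. Take $x_s$ and $a_{ss'}$ from $H$. Every node untouched by the edits is regular in $\tilde G_n$, and such nodes make up a fraction of at least $1-2\varepsilon$. Lift the marks to the universal cover of $\tilde G_n$ with a uniform root. Any subsequential weak limit satisfies Definition 3.2 with error $2\varepsilon$. ∎

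## B Refined Configuration Model Proofs

### B.1 The Core

For a directed edge $uv$, the *branch* $b(u,v)$ is the part of the universal cover behind that edge, rooted at $v$. Let $b_R(u,v)$ be its truncation at depth $R$. By induction on $R$, it is determined by $\mathsf{cr}_R(u)$ and $\mathsf{cr}_R(v)$.

A branch is *atomic* if it is an atom of some $\nu_{ss'}$, and *diffuse* otherwise. The *core* of the limit tree $T$ is formed by the edges whose two branches are both diffuse.

**Lemma B.1.** *Almost surely, the core has no leaves. Almost surely, if $T$ is rich, then the core is connected, it has a node of degree at least 3, and $T$ arises from it by attaching finite trees.*

*Proof.* Fix a countable set of trees. Almost surely, every branch that lies in this set is atomic. This holds for the edges leaving the root, and hence for all edges. Apply it to the sub-branches of atoms and to the trees assembled from a root and atoms. We obtain that almost surely
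$$b(u,v)\text{ is diffuse}\iff b(v,w)\text{ is diffuse for some neighbor }w\ne u\text{ of }v. \tag{4}$$

By (4), the core has no leaves. It also contains the path between any two of its edges.

If the core is nonempty, let each node send unit mass to the nearest core node. By mass transport, every node receives finite mass. So the attached trees are finite. If $T$ has more than two ends, the core then has a node of degree at least 3.

It remains to show that $T$ is almost surely not rich when the core is empty. If all branches leaving some node are atomic, then $(T,o)$ lies in a fixed countable set, and is almost surely an atom. Otherwise (4) shows that each node has exactly one outgoing diffuse branch, and each edge is diffuse in exactly one direction. By mass transport, the mean degree on this event is 2. So $T$ has at most two ends. ∎

We now approximate the core by colors. For a sequence $\eta_R\to0$, call a truncated branch $b_R$ *rare* if it reaches depth $R$ and has probability at most $\eta_R$ under every $\nu_{ss'}$.

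An edge $uv$ of any graph is *wild* if

- $b_R(u,v)$ and $b_R(v,u)$ are rare,
- $v$ is the only neighbor of $u$ with color $\mathsf{cr}_R(v)$, and
- $u$ is the only neighbor of $v$ with color $\mathsf{cr}_R(u)$.

A *fork* is a node with at least three wild edges.

As $R\to\infty$, the largest probability of a truncated branch under the laws $\nu_{ss'}$ tends to 0 exactly when the branch is diffuse. A diffuse branch is almost surely infinite. By conditional independence, it almost surely differs from the other branches leaving the same node. We may therefore fix $\eta_R\to0$ so slowly that
$$\mathbb P(\text{the wild edges at }o\text{ are exactly the core edges at }o)\to1\qquad(R\to\infty). \tag{5}$$

### B.2 Couplings Follow Wild Edges

For graphs $G$ and $H$, the *pair graph* $P$ has as nodes the pairs $(u,u')$ with $\mathsf{cr}_{R+2}(u)=\mathsf{cr}_{R+2}(u')$. Given such a pair and a wild edge $uv$, exactly one neighbor $v'$ of $u'$ has $\mathsf{cr}_R(v')=\mathsf{cr}_R(v)$, and $u'v'$ is wild. We join $(u,u')$ to $(v,v')$ if the latter is a node of $P$. Both projections of $P$ are locally injective.

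**Lemma B.2.** *Let $Z$ be a coupling with $\mathrm{cost}_1(Z)\le\delta$, and let $Z_0$ be its restriction to the nodes of $P$. Then $\|Z-Z_0\|_1=O_R(\delta)$, and*
$$\sum_{(u,u')\in V(P)}\ \sum_{uv\text{ wild}}|Z_0(u,u')-Z_0(v,v')|=O_R(\delta).$$

*Proof.* The first claim is Lemma A.1. It implies $\|A_GZ_0-Z_0A_H\|_1=O_R(\delta)$.

By the uniqueness conditions in the definition of a wild edge, the entry of $A_GZ_0$ at $(v,u')$ is $Z_0(u,u')$. The entry of $Z_0A_H$ at $(v,u')$ is $Z_0(v,v')$. Since $(v,u')$ determines $u$, different terms of the sum correspond to different entries. ∎

### B.3 Random Graphs Have No Twins

Fix $L$ and $R$. Let $m$ be the least integer with $2^m\ge3\ln t$, and put $r=L(m+1)+R$. Balls of radius $4r$ have size polylogarithmic in $t$.

Call a node *typical* if, before erasing, its ball of radius $4r$ is a tree without unmatched stubs. With high probability, all empirical frequencies of pairs $(s,A)$ are within $t^{-1/3}$ of their means. We condition on such an assignment. There are then $O(t^{2/3})$ unmatched stubs. The expected number of cycles of length at most $8r+1$ is polylogarithmic. So with high probability all but $o(t)$ nodes are typical.

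A *pattern* is a rooted tree built as follows. Start with a path from the root. Then, $m$ times, attach two new paths to the end of each path of the last generation. All paths have between 1 and $L$ edges. A pattern has $2^m$ terminal edges.

Two directed edges $uv$ and $u'v'$ are *twins* if both of the following hold:

- The explorations for $r$ steps that start along $uv$ and $u'v'$ are disjoint trees and meet no unmatched stub.
- Some pattern embeds in both explorations, starting with these edges, so that the two images of each terminal edge have the same rare branch $b_R$.

**Lemma B.3.** *For every $L$ and all sufficiently large $R$, with high probability the disjoint union of two independent samples contains no twins.*

*Proof.* First replace the explorations by two independent Galton–Watson branches with ordered children. A pattern has fewer than $2^{m+1}$ paths. So there are at most $K^{2^m}$ choices for a pattern and the addresses of its two images, where $K=(L\Delta^{2L})^2$.

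Fix one choice. Condition on the second branch. Also condition on the first branch outside the subtrees behind its terminal edges, and on the types at both ends of those edges. The $2^m$ subtrees are then independent, each with one of the laws $\nu_{ss'}$. They all have their prescribed rare truncations with probability at most $\eta_R^{2^m}$. If $\eta_R\le1/(eK)$, the total probability is at most $e^{-2^m}\le t^{-3}$.

In the RCM, explore from two fixed stubs. Given that an explored stub is matched, its partner is uniform among the remaining stubs of the opposite kind. So each way of reaching a new node has probability at most $1+O(t^{-1/3})$ times its Galton–Watson probability. There are polylogarithmically many steps. Hence the two stubs give twins with probability $O(t^{-3})$. There are $O(t^2)$ pairs of stubs. ∎

**Lemma B.4.** *For every $\beta>0$ and all sufficiently large $R$, there is $\delta>0$ such that the following holds with high probability. Every coupling $Z$ of $G_t$ with itself or with $G'_t$ that has $\mathrm{cost}_1(Z)\le\delta$ satisfies*
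$$Z\{(u,u'):u\text{ is a fork and }u'\ne u\}\le\beta .$$

*Proof.* Let $L=\lceil8/\beta\rceil$. Take $R$ so large that Lemma B.3 applies and that, with high probability, fewer than $\beta t/4$ nodes have exactly one wild edge. The second condition can be met by Lemma B.1 and (5).

Suppose that $Z$ violates the claim. We will find twins.

Let $Z_1$ be the restriction of $Z_0$ to pairs with $u\ne u'$. Following a wild edge from such a pair leads to another such pair. For $h>0$, let $P_h$ be the subgraph of $P$ induced by $\{Z_1>h\}$, with isolated nodes removed. Then $\int_0^\infty|P_h|\,dh\le1$.

Define the *excess* of a graph as $\sum_v(\deg v-2)$. A node with $j$ neighbors in $\{Z_1>h\}$ contributes $\kappa(j)=(j-2)\mathbf 1\{j>0\}$ to the excess of $P_h$. The function $\kappa$ is 1-Lipschitz, and $\kappa(j)\ge\mathbf 1\{j\ge3\}-\mathbf 1\{j=1\}$. Compare $j$ with the number of wild edges at the first coordinate. By Lemma B.2, the total difference, integrated over $h$, is $O_R(\delta)$. Hence, for small $\delta$,
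$$\int_0^\infty\mathrm{excess}(P_h)\,dh\ge\beta-\frac\beta4-O_R(\delta)\ge\frac\beta2 .$$

Repeatedly delete from $P_h$ nodes of degree at most 1, cycle components, and paths of $L$ nodes of degree 2. Only the last operation lowers the excess, and it does so by at most 2. So the total loss is at most $2|P_h|/L$. The remaining graphs $P'_h$ have integrated excess at least $\beta/4$.

It follows that the pairs having degree at least 3 in some $P'_h$ have $Z$-mass at least $\beta/(4\Delta)$. The marginals of $Z$ are uniform, so one such pair $(u,u')$ consists of two typical nodes.

At this pair, choose an edge of $P'_h$ whose projections $uv$ and $u'v'$ have disjoint explorations. If $u$ and $u'$ are at distance more than $2r$, any edge works. Otherwise both explorations lie in a tree around $u$. At most one edge has $v$ pointing toward $u'$, and at most one has $v'$ pointing toward $u$. Any other edge works.

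Every nonbacktracking walk in $P'_h$ can be continued, and reaches a node of degree at least 3 within $L$ steps. Start along the chosen edge and split into two at each such node, for $m$ generations. Both projections embed the resulting pattern, because they are locally injective maps into trees. Corresponding terminal edges are wild and have equal colors at their endpoints. So they have the same rare branch. Thus $uv$ and $u'v'$ are twins, contrary to Lemma B.3. ∎

### B.4 Proofs of the Theorems

**Proof of Theorem 4.3.** The first case follows from Example 3.3 and Theorem 3.5.

In the second case, Lemma B.1 shows that the root has core degree at least 3 with some probability $3\beta>0$. By (5), for large $R$, with high probability more than $2\beta t$ nodes of $G_t$ are forks. Every pair in $V(G_t)\times V(G'_t)$ has distinct entries. So by Lemma B.4, no coupling has cost at most $\delta$. By Proposition 2.2 and Theorem 3.5, $\mu$ is not almost equitable. ∎

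**Proof of Theorem 4.4.** Let $R\to\infty$. Let $\beta_R\to0$ so slowly that Lemma B.4 applies. Let $\delta_R\to0$ so quickly that the lemma applies to cost $2\delta_R$ and all errors $O_R(\delta_R)$ tend to 0.

We write $o(1)$ for quantities that vanish in probability as $t\to\infty$ and then $R\to\infty$, uniformly in $H$ and in the coupling. It suffices to turn a coupling $X$ of $G=G_t$ and $H$ with cost at most $\delta_R$ into a bijection with $o(t)$ errors.

*Step 1: the coupling is almost deterministic on the core.* The matrix $Z=tXX^\top$ couples $G$ with itself, and $\mathrm{mis}(Z)\le2\,\mathrm{mis}(X)$. With $M=A_GX-XA_H$,
$$A_GZ-ZA_G=t(MX^\top-XM^\top).$$
Hence $\mathrm{cost}_1(Z)\le2\delta_R$.

Put $\omega(u)=\sum_{u'\ne u}Z_0(u,u')$. By Lemma B.4, the sum of $\omega$ over the forks is $o(1)$. By Lemma B.2, the sum of $(\omega(u)-\omega(v))^+$ over the directed wild edges is $o(1)$. So for each fixed $D$, the sum of $\omega$ is $o(1)$ over the nodes joined to a fork by at most $D$ wild edges.

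Let $W$ be the set of nodes with a wild edge. By genericity, Lemma B.1 and (5), the nodes just described include all but $(\varepsilon_D+o(1))t$ nodes of $W$, where $\varepsilon_D\to0$ as $D\to\infty$. Hence all but $o(t)$ nodes $u\in W$ satisfy
$$\sum_v(tX(u,v))^2=tZ(u,u)\ge0.9 .$$
The matrix $tX$ is doubly stochastic. So each such $u$ has a node $\pi(u)$ with $tX(u,\pi(u))\ge0.9$, and $\pi$ is injective.

*Step 2: wild edges are preserved.* Apply Lemma B.2 to $X$. After discarding $o(t)$ nodes from its domain, $\pi$ preserves $\mathsf{cr}_{R+2}$. For all but $o(t)$ wild edges $uv$, both endpoints are in the domain, and the pair $(v,v')$ reached from $(u,\pi(u))$ has $tX(v,v')>1/2$. Then $v'=\pi(v)$. So $\pi$ maps all but $o(t)$ wild edges to edges of $H$.

*Step 3: extension to finite trees.* Fix $D$ and let $R>D+1$. Call a pendant tree or a tree component *small* if it has at most $D$ nodes. In any graph, $\mathsf{cr}_R(u)$ determines the small pendant trees attached at $u$. It also determines the component of $u$ if that component is a small tree. No node inside a small pendant tree or small tree component has a wild edge, because rare branches reach depth $R$.

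So $\pi$ extends injectively to the small pendant trees attached to its domain. By Lemma A.1, the numbers of small tree components of each type in $G$ and $H$ differ by $o(t)$. Match as many of them as possible, and extend the result arbitrarily to a bijection.

By genericity, Lemma B.1 and (5), this bijection preserves all but $(\varepsilon'_D+o(1))t$ features and edges of $G$, where $\varepsilon'_D\to0$ as $D\to\infty$. By Lemma A.1, the edge counts of $G$ and $H$ differ by $o(t)$. Choosing $D$ and then $R$ large gives at most $\varepsilon t$ errors. For fixed $D$ and $R$, every step takes polynomial time. ∎

## C Separation Proofs

We prove Theorem 3.6. Independent configuration models with degrees 3 and 4 separate $\delta_\square$ from $\delta_1$, by Theorems 3.1 and 4.3. Cubic expanders and disjoint unions of $K_4$ separate $\delta_{\rm quo}$ from $\delta_{\rm ed}$. Two separations remain.

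Let $\Gamma=\mathrm{SL}_2(\mathbb F_q)$ for a prime $q$, and let $g_1,g_2$ be the two elementary generators. By Selberg's theorem, the Cayley graphs form an expander family [17]. We use the $\ell^1$ form of expansion, applied on each fiber. For a finite set $I$ and a measure $\lambda$ on $I\times\Gamma$ with first marginal $\lambda_I$,
$$\|\lambda-\lambda_I\otimes\mathrm{Unif}(\Gamma)\|_1\le C\sum_{i=1}^2\|\lambda(\cdot,g_i\cdot)-\lambda\|_1, \tag{6}$$
where $C$ is an absolute constant.

We encode two permutations $\sigma_1,\sigma_2$ of a labeled set $\Omega$ by a graph on $\Omega\times\{0,1,2,3\}$. Join $(\omega,0)$ to $(\omega,1)$, $(\omega,2)$ and $(\omega,3)$. Join $(\omega,1)$ to $(\sigma_1\omega,2)$ and $(\sigma_2\omega,3)$. The feature of $(\omega,j)$ consists of its *layer* $j$ and the label of $\omega$. The unique walk from $(\omega,0)$ through layers $0,1,i+1,0$ ends at $(\sigma_i\omega,0)$.

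### C.1 Fractional Isomorphisms Without Covers

*Construction.* We use the homology covers of [18]. Take a connected cubic graph of girth greater than $n$, with edge set $E$ and a base node $v_0$. The nodes of $\Lambda$ are the vectors $h\in\mathbb F_2^E$ whose boundary is $v_0+v(h)$ for some node $v(h)$. Join $h$ to $h+e$ for the three edges $e$ at $v(h)$. Write $D(h,h')=|h+h'|$ for the Hamming distance.

For each $x\in\Gamma$, independently choose a fair bit $b(x)$ and a vector $z_x\in\mathbb F_2^E$ with independent entries of mean $1/n$. Put $f_x(h)=\langle z_x,h\rangle\in\mathbb F_2$. Then $f_x(h)\ne f_x(h')$ with probability $\frac12\big(1-(1-2/n)^{D(h,h')}\big)$. For large $q$, the bounded differences inequality and a union bound give a choice with these properties:

- **(a)** If $D(h,h')=1$, then $f_x(h)\ne f_x(h')$ for at most a fraction $2/n$ of all $x$.
- **(b)** If $D(h,h')\ge n$, then $f_x(h)\ne f_x(h')$ for at least a third of all $x$.
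- **(c)** If $g\ne1$, then $b(x)\ne b(xg)$ for at least a third of all $x$.

The underlying graph of both $G$ and $H$ is the Cartesian product of $\Lambda$ with the graph that encodes left multiplication by $g_1,g_2$ on $\Gamma$. In $G$, the node $(h,x,j)$ has feature $(j,\,b(x),\,f_x(h),\,|h|\bmod2)$. In $H$, the last bit is flipped. Degrees are at most 6, and there are 32 features.

*The distance $\delta_1$ tends to 0.* Couple $(h,x,j)$ with $(h',x,j)$ for a uniform neighbor $h'$ of $h$. This coupling commutes with the adjacency matrix. By (a), $\delta_1(G,H)\le2/n$.

*The distance $\delta_{\rm cov}$ does not.* Take covers with $\mathrm{ed}(\tilde G,\tilde H)=\delta$. Call a node *clean* if no node within distance 3 of it is touched by an edit. All but a fraction $O(\delta)$ of the nodes are clean.

Choose a uniform node in layer 0 of $\tilde G$. Let $(h,x)$ and $(h',x')$ be the first two coordinates of its projections to $G$ and $H$. The walks that encode $g_1$ and $g_2$ permute layer 0 of $\tilde G$. From a clean node they fix $h,h'$ and multiply both $x$ and $x'$ on the left by $g_i$.

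By (6), up to error $O(\delta)$ in total variation, $x$ is uniform and independent of $(h,h',x^{-1}x')$. The two features agree with probability $1-O(\delta)$. So (c) gives $x=x'$, and then (b) gives $D(h,h')<n$, with probability $1-O(\delta)$. At a clean node, the flipped bit makes $D(h,h')$ odd.

Consider a clean node with $0<D(h,h')<n$. The edge set $h+h'$ is a nonempty forest with at most two nodes of odd degree. So it is a path from $v(h)$ to $v(h')$. By the girth condition, no edge outside this path joins its endpoints.

The three edges of our node within layer 0 pair the edges at $v(h)$ bijectively with those at $v(h')$. If the two edges on the path are paired together, then $D$ increases along two of the three edges and decreases along at most one. Otherwise it increases along one and decreases along none.

So increases outnumber decreases at a fraction $1-O(\delta)$ of the nodes in layer 0. Summed over all nodes in that layer, the two counts are equal. Hence $\delta$ is bounded below by a positive constant. ∎

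### C.2 Covers Without Quotients

*Construction.* Let $U\cong\mathbb Z/q$ be the subgroup generated by $g_1$, and let $Q=\Gamma/U$. A choice of coset representatives identifies $\Gamma$ with $Q\times\mathbb Z/q$. Left multiplication then takes the form $g_i(y,a)=(g_iy,a+\gamma_i(y))$. Let the label $b(y,a)$ indicate whether $a/q\in[0,1/2)$ modulo 1.

Write $\ell(g)$ for the fraction of $x\in\Gamma$ with $b(x)\ne b(xg)$. Choose the representatives independently and uniformly. If $g\notin U$, then $x$ and $xg$ lie in different cosets. Changing one representative changes $\ell(g)$ by at most $2/(q^2-1)$. So for large $q$, the bounded differences inequality gives a choice with
$$\ell(g)\ge1/3\qquad\text{for all }g\notin U. \tag{7}$$
Let $H$ encode this labeled action.

Put $p=\lfloor\sqrt q\rfloor$. Define permutations and labels on $Q\times\mathbb Z/p$ in the same way, using shifts $\gamma'_i(y)$ such that $\gamma_i'(y)/p$ is within $1/p$ of $\gamma_i(y)/q$ modulo 1. Let $G_0$ encode them. Let $G$ consist of $\lfloor q/p\rfloor$ copies of $G_0$, padded with isolated nodes to order $|H|$. Taking disjoint copies shows that $\delta_{\rm cov}(G,G_0)=O(p/q)$.

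*The distance $\delta_{\rm cov}$ tends to 0.* Put $w=p^{-1/2}$. Pair $(y,a',j)$ in $G_0$ with $(y,a,j)$ in $H$ whenever their labels agree and $a'/p$ is within $w$ of $a/q$ modulo 1. Let $X$ give each such pair the weight $1/\big(4|Q|pq(2w+1/p)\big)$. Let $Y$ give the same weight to pairs of corresponding edges whose endpoints are paired at both ends.

These weights satisfy the hypotheses of Lemma A.2. The label condition removes a fraction $O(w)$ of the pairs. Crossing an edge changes $a'/p-a/q$ by at most $1/p=o(w)$. Hence $\sum X\to1$ and $d_H-\sum Y\to0$. Since $d_{G_0}=d_H$, we get $\delta_{\rm cov}(G,H)\to0$.

*The distance $\delta_{\rm quo}$ does not.* Suppose that $G'\equiv H'$ and $\mathrm{ed}(G,G')+\mathrm{ed}(H,H')\le\delta$ for a small constant $\delta$. Write $x\sim x'$ if $(x,0)$ and $(x',0)$ have equal colors in $H'$ at all depths. Let $K_x$ be the uniform law on the class of $x$. Let $K$ be the law of $(x,x')$, where $x$ is uniform and $x'$ has law $K_x$.

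Fix $i$. Call $x$ *good* if no edit touches a node within distance 1 of the walk from $(x,0)$ to $(g_ix,0)$. For good $x$ and $x'$, we have $x\sim x'$ if and only if $g_ix\sim g_ix'$. So the nonempty good part $C^\circ$ of a class $C$ is mapped into a class $C'$, and $C\mapsto C'$ is injective. The common mass of $K$ and its translate by $(g_i,g_i)$ is therefore at least
$$\frac1{|\Gamma|}\sum_C\frac{|C^\circ|^2}{\max\{|C|,|C'|\}}\ge\frac1{|\Gamma|}\sum_C\big(3|C^\circ|-|C|-|C'|\big)\ge1-O(\delta).$$

Let $\tau$ be the law of $x^{-1}x'$ under $K$. By (6), $\mathbb E_x\|K_x-x\tau\|_1=O(\delta)$. Put $\rho(g)=\|g\tau-\tau\|_1$. Equivalent elements have the same law $K_x$, and they have the same label unless a feature was edited. Hence
$$\mathbb E_{g\sim\tau}\,\rho(g)=O(\delta),\qquad\mathbb E_{g\sim\tau}\,\ell(g)=O(\delta). \tag{8}$$

We now use a gap argument of the kind familiar from almost automorphisms of expanders [19]. Both $\rho$ and $\ell$ are subadditive and invariant under inversion. If $\rho(g)\le1$ and $\tau(V)>3/4$, then $\tau(gV)>1/4$, so $g\in VV^{-1}$. By (8), this applies to the following two sets.

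- Taking $V=\{\rho<1/4\}$ shows that $\rho(g)\le1$ implies $\rho(g)<1/2$. So $J=\{\rho<1/2\}$ is a subgroup.
- Taking $V=\{\ell<1/10\}$ shows that $\ell<1/5$ on $J$.

By (7), $J\subseteq U$. Also $J\ne U$, because a shift by $(q-1)/2$ changes almost all labels. Since $q$ is prime, $J$ is trivial. Now (8) gives $\tau(1)=1-O(\delta)$.

So all but a fraction $O(\delta)$ of the elements of $\Gamma$ are alone in their class. Each edited feature lets at most one node from another layer join such a class. Away from edits, a node in another layer is identified by its layer and its neighbor in layer 0. Hence all but a fraction $O(\delta)$ of the nodes of $H'$ have a unique stable color.

The graphs $G'$ and $H'$ have equal order, so these colors are also unique in $G'$. Matching them gives an isomorphism of induced subgraphs. Hence $\delta_{\rm ed}(G,H)=O(\delta)$. But $H$ is an expander, while every component of $G$ has $o(|H|)$ nodes. So $\delta$ is bounded below by a positive constant. ∎
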